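\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\tv}{D_{\mathrm{TV}}}
\newcommand{\hel}{D_{\mathrm{H}}}
\DeclareMathOperator{\gap}{Gap}
\DeclareMathOperator{\subopt}{subopt}

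\title{Learning Mean-Field Representations Offline:\\
A Short Proof of the Nash-Gap Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many games with a large population, agents affect one another only through a few aggregate quantities.
Makkar et al.\ (2026) proved a finite-sample Nash-gap guarantee for learning such games from offline data when the aggregates are unknown.
Their analysis combines a likelihood supermartingale, two applications of Bernstein's inequality, and a second-moment bound for log-likelihood ratios.
We prove the whole guarantee without these tools.
One application of the arithmetic--geometric mean inequality, followed by Markov's inequality, shows both that the true model survives in the confidence set and that every survivor is accurate.
One application of Cauchy--Schwarz and the usual interval argument then bound the Nash gap.
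The algorithm, the assumptions and the coverage coefficient are unchanged.
The constants are explicit, and the sampling term loses a factor $1+\log(1/\tau)$, where $\tau$ bounds the positive transition probabilities from below.
\end{abstract}

\section{Introduction}

Mean-field games describe a large population through one typical agent and the distribution of all the others \citep{huang2006,lasry2007}.
\citet{makkar2026} consider games in which this distribution matters only through the mean of an unknown feature map.
Their learner sees $N$ logged trajectories, each with $K$ samples from the population at every stage.
It keeps all models of nearly minimal empirical risk and minimizes an upper estimate of the Nash gap computed from them.

Their main result has two halves.
The statistical half (their Theorem~1, made exact in their Theorem~3) says that the retained set contains the true model and contains only models of small prediction loss.
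The planning half (their Theorem~2) turns this event into an adaptive Nash-gap bound, and their Corollary~1 combines the two.
Most of the work lies in the first half.
The stages of an episode are dependent and the log loss is unbounded.
Moreover, even the true model predicts incorrectly, because its input is estimated from $K$ samples.
The original proof uses six lemmas and intersects three high-probability events to deal with these obstacles.
This suggests a question: \textit{can one elementary inequality handle all of them?}

It can.
Let $p$ be the true probability of an observed transition, and let $\widehat p^{\,\theta}$ and $\widehat p^{\,\star}$ be the probabilities that a candidate and the true model assign to it from the population sample.
Then
\[
\frac{\widehat p^{\,\theta}}{\widehat p^{\,\star}}
=\frac{p}{\widehat p^{\,\star}}\cdot
\sqrt{\frac{\widehat p^{\,\theta}}{p}}\cdot\sqrt{\frac{\widehat p^{\,\theta}}{p}} .
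\]
The first factor has mean one plus a $\chi^2$-divergence, which is $O(1/K)$.
Each of the others has mean one minus a squared Hellinger distance, which is the error to be controlled.
Rewards add two more factors per stage.
Over a horizon $H$, we bound the geometric mean of all $5H$ factors by their arithmetic mean.
Linearity of expectation then applies, however the factors depend on each other.

The only earlier proof of the guarantee that we know is the original one.
Our ingredients are classical: likelihood-ratio moments as in \citet{wong1995} and \citet{zhang2006}, and the convexity device of \citet{hoeffding1963} for dependent sums.
The interval argument in the planning half is due to \citet{zhang2023} and was adapted to this setting by \citet{makkar2026}.
We shorten that half but keep its idea.
Section~\ref{sec:related} gives detailed credit.

\subsection{Contributions}
\begin{enumerate}
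\item We give a \textbf{one-inequality proof of the confidence theorem}.
It needs a single lemma, a variance bound for the population sample, and no martingale, Bernstein inequality or Kullback--Leibler divergence.
\item We derive the \textbf{adaptive Nash-gap bound directly}.
The prediction loss is a squared Euclidean distance and the Bellman residual is an inner product, so no passage through total variation is needed.
\item We obtain a \textbf{smaller, explicit radius}, whose $N^{-1}$ term does not depend on $\tau$.
\end{enumerate}
Sections~\ref{sec:game} and~\ref{sec:offline} recall the setting of \citet{makkar2026}, and Section~\ref{sec:theory} states the results.
Appendix~\ref{app:proofs} contains the complete proofs, which rely on no result from the cited papers.

\subsection{Notation}
The state space $\cX$ and the action space $\cA$ are finite, $\mu_0$ is the initial state law, and $\Pi$ is the set of Markov policies $\pi=(\pi_h)_{h=0}^{H-1}$.
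Sums over $h$ run from $0$ to $H-1$.
We abbreviate $y=(x,a)$ and $Y_h=(X_h,A_h)$, and $\|\cdot\|$ is the Euclidean norm.
For laws $p,q$ on $\cX$, let $\tv(p,q)=\frac12\sum_x|p(x)-q(x)|$ and $2\hel^2(p,q)=\|\sqrt p-\sqrt q\|^2$.
If the supports agree, let $\chi^2(p\|q)=\sum_{x:q(x)>0}(p(x)-q(x))^2/q(x)$.
Expanding the squares gives
\begin{equation}
\label{eq:identities}
\EE_{X\sim p}\frac{p(X)}{q(X)}=1+\chi^2(p\|q),
\qquad
2\,\EE_{X\sim p}\sqrt{\frac{q(X)}{p(X)}}=2-\|\sqrt p-\sqrt q\|^2,
\end{equation}
the first for equal supports and the second for arbitrary $p,q$.

\section{Mean-Field Games and Their Representations}
\label{sec:game}

A model $\theta$ specifies, at each stage, a feature map $f_h^\theta\colon\cX\times\cA\to\RR^d$, rewards $r_h^\theta(y,m)\in[0,1]$, and next-state laws $T_h^\theta(\cdot\mid y,m)$, where $m\in\RR^d$.
A population playing $\eta\in\Pi$ starts from $\mu_0^{\theta,\eta}=\mu_0$ and evolves by
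\begin{gather*}
\nu_h^{\theta,\eta}(x,a)=\mu_h^{\theta,\eta}(x)\,\eta_h(a\mid x),
\qquad
m_h^{\theta,\eta}=\sum_y\nu_h^{\theta,\eta}(y)f_h^\theta(y),\\
\mu_{h+1}^{\theta,\eta}=\sum_y\nu_h^{\theta,\eta}(y)\,T_h^\theta(\cdot\mid y,m_h^{\theta,\eta}).
\end{gather*}
An agent playing $\pi$ in this population has the path law $\PP_\theta^{\pi;\eta}$ given by $X_0\sim\mu_0$, $A_h\sim\pi_h(\cdot\mid X_h)$ and $X_{h+1}\sim T_h^\theta(\cdot\mid Y_h,m_h^{\theta,\eta})$.
Its value is
\[
J_\theta(\pi;\eta)\coloneqq\EE_\theta^{\pi;\eta}\sum_h r_h^\theta(Y_h,m_h^{\theta,\eta}).
\]
The true model is $\theta^\star$, shortened to $\star$ in indices, and $J\coloneqq J_{\theta^\star}$.
The Nash gap is $\gap(\eta)\coloneqq\sup_{\pi\in\Pi}J(\pi;\eta)-J(\eta;\eta)$, and an equilibrium is a policy of gap zero.

\section{Offline Learning Framework}
\label{sec:offline}

\subsection{Model class}
The learner has a finite class $\Theta$ of models satisfying three conditions.

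\begin{assumption}[Realizability]
\label{ass:real}
$\theta^\star\in\Theta$.
\end{assumption}

\begin{assumption}[Boundedness]
\label{ass:bound}
For some $B_f<\infty$ and $\tau\in(0,1]$, all features $f_h^\theta(y)$ lie in the ball $\cB_f\coloneqq\{m:\|m\|\le B_f\}$, and all probabilities $T_h^\theta(x'\mid y,m)$ with $m\in\cB_f$ lie in $\{0\}\cup[\tau,1]$.
\end{assumption}

\begin{assumption}[Continuity]
\label{ass:cont}
For all $\theta,h,y$, the map $m\mapsto r_h^\theta(y,m)$ is $L_{r,h}$-Lipschitz on $\cB_f$, and $m\mapsto T_h^\theta(\cdot\mid y,m)$ is $L_{T,h}$-Lipschitz on $\cB_f$ with respect to $\tv$.
\end{assumption}

\subsection{Logged data}
The data consist of $N$ independent episodes, each generated as follows.
A behavior policy $\rho$ is drawn from a law $\fp$ on $\Pi$.
Given $\rho$, a trajectory is drawn from $\PP_\star^{\rho;\rho}$ and recorded with its rewards $R_h=r_h^\star(Y_h,m_h^{\star,\rho})$.
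This agent obeys the same recursion as the population, so $Y_h\sim\nu_h^{\star,\rho}$ given $\rho$.
Each stage also has a snapshot $Y_h^{(1)},\dots,Y_h^{(K)}$ of i.i.d.\ draws from $\nu_h^{\star,\rho}$.
Given $\rho$, the snapshots are independent of the trajectory.
For a candidate $\theta$, put
\[
\widehat m_h^\theta\coloneqq\frac1K\sum_{k=1}^K f_h^\theta(Y_h^{(k)}),
\qquad
\bar m_h^{\theta,\rho}\coloneqq\EE[\widehat m_h^\theta\mid\rho]=\sum_y\nu_h^{\star,\rho}(y)f_h^\theta(y).
\]
An additional subscript $n$ refers to the $n$th episode.

\subsection{Learning algorithm}
With $-\log0=+\infty$, the empirical risk and the confidence set are
\begin{gather*}
\widehat\cR(\theta)\coloneqq\frac1N\sum_{n=1}^N\sum_h
\Bigl\{-\log T_h^\theta(X_{n,h+1}\mid Y_{n,h},\widehat m_{n,h}^\theta)
+\bigl(R_{n,h}-r_h^\theta(Y_{n,h},\widehat m_{n,h}^\theta)\bigr)^2\Bigr\},\\
\cC(\beta)\coloneqq\Bigl\{\theta\in\Theta:\widehat\cR(\theta)\le\min_{\theta'\in\Theta}\widehat\cR(\theta')+\beta\Bigr\}.
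\end{gather*}
Let $\overline J_\beta(\pi;\eta)$ and $\underline J_\beta(\pi;\eta)$ be the maximum and minimum of $J_\theta(\pi;\eta)$ over $\theta\in\cC(\beta)$.
The algorithm returns any $\widehat\eta\in\Pi$ that minimizes
\[
\widehat{\gap}_\beta(\eta)\coloneqq\sup_{\pi\in\Pi}\overline J_\beta(\pi;\eta)-\underline J_\beta(\eta;\eta)
\]
up to an additive error $\eopt\ge0$.

\section{Provable Learning from One Exponential Moment}
\label{sec:theory}

\subsection{Confidence from a single inequality}
The prediction loss of a model is
\[
\cL(\theta)\coloneqq\sum_h\EE\Bigl[
2\hel^2\bigl(T_h^\star(\cdot\mid Y_h,m_h^{\star,\rho}),\,T_h^\theta(\cdot\mid Y_h,\bar m_h^{\theta,\rho})\bigr)
+\bigl(R_h-r_h^\theta(Y_h,\bar m_h^{\theta,\rho})\bigr)^2\Bigr],
\]
where $\EE$ is the expectation over one logged episode.
Let $\Theta_s\coloneqq\{\theta\in\Theta:\cL(\theta)\le s\}$.
For $\delta\in(0,1)$, set
\[
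b_K\coloneqq\frac{B_f^2}{K}\sum_h\Bigl(\frac{L_{T,h}^2}{\tau}+L_{r,h}^2\Bigr),
\qquad
\beta_{N,K}\coloneqq 3b_K+\frac{5H\log(|\Theta|/\delta)}{N}.
\]

\begin{theorem}[Confidence event]
\label{thm:confidence}
Under Assumptions~\ref{ass:real}--\ref{ass:cont}, with probability at least $1-\delta$, the risk $\widehat\cR(\theta^\star)$ is finite and
\begin{equation}
\label{eq:basic}
\widehat\cR(\theta^\star)+\tfrac14\cL(\theta)\le\widehat\cR(\theta)+\beta_{N,K}
\qquad\text{for all }\theta\in\Theta.
\end{equation}
On this event, $\theta^\star\in\cC(\beta)\subseteq\Theta_{8\beta}$ for every $\beta\ge\beta_{N,K}$.
\end{theorem}

See App.~\ref{app:confidence} for the proof.
Theorem~3 of \citet{makkar2026} takes $\beta$ and the radius $s$ to be sufficiently large multiples $C_\beta$ and $C_s$ of
$b_K+H(1+\log(1/\tau))\log(3|\Theta|/\delta)/N$.
Theorem~\ref{thm:confidence} gives that statement for all $C_\beta\ge5$ and $C_s\ge8C_\beta$.

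\begin{remark}[The factor $H$ is necessary]
Averaging over $5H$ factors does not worsen the dependence on the horizon.
Take $\cX=\{0,1\}$, one action, zero features, a state that never changes, and $\mu_0(1)=\epsilon\coloneqq\log(1/\delta)/(2N)\le1/2$.
Let $\Theta=\{\theta^\star,\theta\}$ with $r_h^\star=0$ and $r_h^\theta=x$.
Then $b_K=0$ and $\cL(\theta)=H\epsilon$.
With probability $(1-\epsilon)^N>e^{-2\epsilon N}=\delta$, state $1$ is never logged and both models have empirical risk zero.
Hence no radius below $H\log(1/\delta)/(2N)$ is valid, whatever $\beta\ge0$ is used.
\end{remark}

\subsection{Bellman residuals and coverage}
For a path $z=(z_0,\dots,z_{H-1})$ in $\cB_f$, let $v_H^{\theta,\pi}=0$ and
\[
v_h^{\theta,\pi}(x,z)\coloneqq\sum_a\pi_h(a\mid x)
\Bigl[r_h^\theta(x,a,z_h)+\sum_{x'}T_h^\theta(x'\mid x,a,z_h)\,v_{h+1}^{\theta,\pi}(x',z)\Bigr].
\]
The Bellman residual and its squared norm on logged data are
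\begin{gather*}
\fb_h^{\theta,\pi}(y;m,z)\coloneqq r_h^\theta(y,z_h)-r_h^\star(y,m)
+\sum_{x'}\bigl(T_h^\theta(x'\mid y,z_h)-T_h^\star(x'\mid y,m)\bigr)v_{h+1}^{\theta,\pi}(x',z),\\
\|\fb^{\theta,\pi}\|_{\mathrm{log}}^2\coloneqq
\sum_h\EE\bigl[\fb_h^{\theta,\pi}(Y_h;m_h^{\star,\rho},\bar m^{\theta,\rho})^2\bigr].
\end{gather*}
For $s>0$, the coverage coefficient and transfer radius of \citet{makkar2026} are
\[
\kappa(\pi;\eta;s)\coloneqq\sup_{\theta\in\Theta_s}
\frac{\bigl(J_\theta(\pi;\eta)-J(\pi;\eta)\bigr)^2}{\|\fb^{\theta,\pi}\|_{\mathrm{log}}^2},
\qquad
R_s(\pi;\eta)\coloneqq\sqrt{a_H\,s\,\kappa(\pi;\eta;s)},
\]
where $a_H\coloneqq1+(H-1)^2$, $0/0=0$, and $c/0=+\infty$ for $c>0$.
They write the numerator both in this form and as a squared integral of the residual.
App.~\ref{app:forms} checks that the two forms agree.

\subsection{Nash-gap guarantee}
Let $\subopt^+_{\beta,\eta}(\tilde\pi)\coloneqq\sup_{\pi\in\Pi}\overline J_\beta(\pi;\eta)-\overline J_\beta(\tilde\pi;\eta)$.
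The next statement is Theorem~2 of \citet{makkar2026}.

\begin{theorem}[Adaptive Nash-gap bound]
\label{thm:gap}
If $\theta^\star\in\cC(\beta)\subseteq\Theta_s$ with $s>0$, then every output $\widehat\eta$ and every $\eta\in\Pi$ satisfy
\begin{equation}
\label{eq:gap}
\gap(\widehat\eta)\le\eopt+\gap(\eta)+R_s(\eta;\eta)
+\inf_{\tilde\pi\in\Pi}\bigl\{R_s(\tilde\pi;\eta)+\subopt^+_{\beta,\eta}(\tilde\pi)\bigr\}.
\end{equation}
\end{theorem}

\begin{corollary}[Equilibrium rate]
\label{cor:rate}
Let Assumptions~\ref{ass:real}--\ref{ass:cont} hold, and let $\beta\ge\beta_{N,K}$ and $s\ge8\beta$.
With probability at least $1-\delta$, every output $\widehat\eta$ satisfies \eqref{eq:gap} for all $\eta$, and
\[
\gap(\widehat\eta)\le\eopt+\inf_{\eta\in\Pi}\Bigl\{\gap(\eta)+\sqrt{a_Hs}\,
\Bigl(\sqrt{\kappa(\eta;\eta;s)}+\sup_{\pi\in\Pi}\sqrt{\kappa(\pi;\eta;s)}\Bigr)\Bigr\}.
\]
For each equilibrium $\eta_\star$, the right side is at most $\eopt+2\sqrt{a_Hs\,\kappa_{\mathrm{uni}}(\eta_\star;s)}$, where $\kappa_{\mathrm{uni}}(\eta;s)\coloneqq\sup_{\pi\in\Pi}\kappa(\pi;\eta;s)$.
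\end{corollary}

Both are proved in App.~\ref{app:gap}.
One may take $\beta=\beta_{N,K}$ and $s=24b_K+40H\log(|\Theta|/\delta)/N$, which yields the rate $N^{-1/2}+K^{-1/2}$ under bounded coverage, with no explicit dependence on $|\cX|$.

\section{Related Work}
\label{sec:related}

\paragraph{Offline mean-field RL.}
The model, the algorithm and the form of the guarantees belong to \citet{makkar2026}.
We also reuse, with proofs, three of their observations: transition supports do not vary with the representation, a snapshot average has variance at most $B_f^2/K$, and the triangle inequality passes from sampled to exact representations.
We replace their likelihood supermartingale, their Bernstein bound for the empirical prediction loss, and their Bernstein bound for the score of the true model, together with its log-moment estimate.
The last of these is the source of their factor $1+\log(1/\tau)$.

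\paragraph{Likelihood bounds.}
Controlling Hellinger error through a fractional moment of the likelihood ratio, Markov's inequality and a union bound is a standard method \citep{barron1991,wong1995,zhang2006}.
It is widely used in model-based RL \citep{agarwal2020,uehara2022}.
Measuring the error of an imperfect reference model by $\chi^2$ is also known \citep{wong1995,foster2024}.
Applied to whole trajectories, such results bound a distance between path laws, and a further argument is needed to reach stagewise errors; see, for example, \citet{hu2026}.
They also do not include the squared reward loss.
Inequality~\eqref{eq:basic} treats the stagewise loss, the rewards and both set inclusions together.

\paragraph{Dependent sums.}
Bounding the exponential moment of an average of dependent terms by the average of their exponential moments goes back to \citet{hoeffding1963} and was developed by \citet{janson2004}.
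We apply this device at once across stages, across the two models being compared, and across the two parts of the loss.

\paragraph{Offline equilibrium learning.}
Interval estimates of the Nash gap, and the trade-off between the coverage of a response and its suboptimality, come from \citet[Theorem~3]{zhang2023}, who build on \citet{xie2021}.
The chain of inequalities in App.~\ref{app:gap} is their argument, as used by \citet{makkar2026}.
The difference-of-squares factorization before it is the one in the textbook comparison of total variation with Hellinger distance.
The identity in App.~\ref{app:forms} is the usual simulation lemma \citep[cf.][]{kearns2002}.

\section{Conclusion and Future Work}
The Nash-gap guarantee for offline mean-field representation learning follows from one exponential moment, one variance bound and Cauchy--Schwarz.
The floor $\tau$ and the Lipschitz conditions enter only through Lemma~\ref{lem:snapshot}, so any finite realizable class that satisfies the conclusion of that lemma enjoys the same guarantee.
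We have not determined whether the factor $1/\tau$ in $b_K$ is necessary for this algorithm, and we have not addressed its computational cost.

\appendix

\section{Proofs}
\label{app:proofs}

Consider one logged episode.
The predictions of a model $\theta$ at the sampled and at the exact representation are
\begin{align*}
\widehat r_h^{\,\theta}&\coloneqq r_h^\theta(Y_h,\widehat m_h^\theta),&
\widehat p_h^{\,\theta}&\coloneqq T_h^\theta(\cdot\mid Y_h,\widehat m_h^\theta),&
\widehat\Phi_h^\theta&\coloneqq\Bigl(\widehat r_h^{\,\theta},\sqrt{\widehat p_h^{\,\theta}}\Bigr)\in\RR\times\RR^{\cX},\\
\bar r_h^{\,\theta}&\coloneqq r_h^\theta(Y_h,\bar m_h^{\theta,\rho}),&
\bar p_h^{\,\theta}&\coloneqq T_h^\theta(\cdot\mid Y_h,\bar m_h^{\theta,\rho}),&
\bar\Phi_h^\theta&\coloneqq\Bigl(\bar r_h^{\,\theta},\sqrt{\bar p_h^{\,\theta}}\Bigr)\in\RR\times\RR^{\cX}.
\end{align*}
Since $\bar m_h^{\star,\rho}=m_h^{\star,\rho}$, we have $\bar r_h^{\,\star}=R_h$, and $p_h\coloneqq\bar p_h^{\,\star}$ is the law of $X_{h+1}$ given $\rho$, $Y_h$ and the stage-$h$ snapshot.
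In this notation,
\[
\cL(\theta)=\sum_h\EE\|\bar\Phi_h^\theta-\bar\Phi_h^\star\|^2 .
\]

\subsection{Snapshot error}

\begin{lemma}[Snapshot error]
\label{lem:snapshot}
For every $\theta\in\Theta$, the laws $\bar p_h^{\,\theta}$ and $\widehat p_h^{\,\theta}$ have the same support, and
\[
\sum_h\EE\|\bar\Phi_h^\theta-\widehat\Phi_h^\theta\|^2
\le\sum_h\EE\Bigl[\chi^2(\bar p_h^{\,\theta}\|\widehat p_h^{\,\theta})
+2(\bar r_h^{\,\theta}-\widehat r_h^{\,\theta})^2\Bigr]\le2b_K .
\]
\end{lemma}

\begin{proof}
We drop the indices.
On the segment from $\bar m$ to $\widehat m$, which lies in $\cB_f$, each transition probability is continuous and avoids $(0,\tau)$.
It therefore vanishes at both ends or at neither.
The first inequality holds termwise, because $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ for $u,v>0$.
For the second, the numbers $|\bar p(x)-\widehat p(x)|$ are at most $\tv(\bar p,\widehat p)$ and sum to $2\tv(\bar p,\widehat p)$, so
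\[
\chi^2(\bar p\|\widehat p)+2(\bar r-\widehat r)^2
\le\frac2\tau\tv(\bar p,\widehat p)^2+2(\bar r-\widehat r)^2
\le2\Bigl(\frac{L_{T,h}^2}{\tau}+L_{r,h}^2\Bigr)\|\widehat m-\bar m\|^2 .
\]
Given $\rho$, the vector $\widehat m$ is an average of $K$ independent vectors of mean $\bar m$ and norm at most $B_f$.
Thus $\EE\|\widehat m-\bar m\|^2\le B_f^2/K$, and it remains to sum over $h$.
\end{proof}

\subsection{The confidence event}
\label{app:confidence}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
Almost surely $p_h(X_{h+1})>0$, so $\widehat p_h^{\,\star}(X_{h+1})>0$ by Lemma~\ref{lem:snapshot}, and $\widehat\cR(\theta^\star)$ is finite.
Fix $\theta$, and let $Z\in[-\infty,\infty)$ be the loss of $\theta^\star$ minus the loss of $\theta$ on one episode.
Then $N(\widehat\cR(\theta^\star)-\widehat\cR(\theta))$ is a sum of $N$ independent copies of $Z$.
With all probabilities evaluated at $X_{h+1}$,
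\[
e^{Z}=\prod_h\;\frac{p_h}{\widehat p_h^{\,\star}}\cdot
\sqrt{\frac{\widehat p_h^{\,\theta}}{p_h}}\cdot\sqrt{\frac{\widehat p_h^{\,\theta}}{p_h}}\cdot
e^{(R_h-\widehat r_h^{\,\star})^2}\cdot e^{-(R_h-\widehat r_h^{\,\theta})^2}.
\]
Apply the arithmetic--geometric mean inequality to these $5H$ nonnegative factors.
Then average the $h$th summand over $X_{h+1}\sim p_h$ using \eqref{eq:identities}, and use $e^t\le1+2t$ and $e^{-t}\le1-t/2$ for $t\in[0,1]$:
\begin{align*}
\EE e^{Z/(5H)}
&\le\frac1{5H}\sum_h\EE\Biggl[\frac{p_h}{\widehat p_h^{\,\star}}
+2\sqrt{\frac{\widehat p_h^{\,\theta}}{p_h}}
+e^{(R_h-\widehat r_h^{\,\star})^2}+e^{-(R_h-\widehat r_h^{\,\theta})^2}\Biggr]\\
&\le1+\frac1{5H}\Biggl(\sum_h\EE\Bigl[\chi^2(p_h\|\widehat p_h^{\,\star})+2(R_h-\widehat r_h^{\,\star})^2\Bigr]
-\frac12\sum_h\EE\|\widehat\Phi_h^\theta-\bar\Phi_h^\star\|^2\Biggr).
\end{align*}
The first sum in the last line is at most $2b_K$, by Lemma~\ref{lem:snapshot} for $\theta^\star$.
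The second is at least $\frac12\cL(\theta)-2b_K$, by Lemma~\ref{lem:snapshot} for $\theta$ and the inequality
$\|\widehat\Phi_h^\theta-\bar\Phi_h^\star\|^2\ge\frac12\|\bar\Phi_h^\theta-\bar\Phi_h^\star\|^2-\|\bar\Phi_h^\theta-\widehat\Phi_h^\theta\|^2$.
Hence $\EE e^{Z/(5H)}\le\exp\bigl((3b_K-\frac14\cL(\theta))/(5H)\bigr)$, and by independence of the episodes,
\[
\EE\exp\Bigl(\frac{N}{5H}\Bigl[\widehat\cR(\theta^\star)-\widehat\cR(\theta)+\tfrac14\cL(\theta)-3b_K\Bigr]\Bigr)\le1 .
\]
By Markov's inequality, the exponent exceeds $\log(|\Theta|/\delta)$ with probability at most $\delta/|\Theta|$.
A union bound over $\theta$ proves \eqref{eq:basic}.

Let $\beta\ge\beta_{N,K}$.
Since $\cL\ge0$, \eqref{eq:basic} gives $\theta^\star\in\cC(\beta)$.
If $\theta\in\cC(\beta)$, then $\widehat\cR(\theta)\le\widehat\cR(\theta^\star)+\beta$, and \eqref{eq:basic} gives $\cL(\theta)\le4(\beta+\beta_{N,K})\le8\beta$.
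\end{proof}

\subsection{The Nash-gap bound and the rate}
\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $\theta\in\cC(\beta)$ and $\pi\in\Pi$, and put $w_h\coloneqq v_{h+1}^{\theta,\pi}(\cdot,\bar m^{\theta,\rho})-\frac{H-1}2$.
As $v_{h+1}^{\theta,\pi}$ is an expected sum of at most $H-1$ rewards, $|w_h|\le\frac{H-1}2$.
Subtracting a constant from $v_{h+1}^{\theta,\pi}$ does not change the residual, so
\[
\fb_h^{\theta,\pi}(Y_h;m_h^{\star,\rho},\bar m^{\theta,\rho})
=\Bigl\langle\bar\Phi_h^\theta-\bar\Phi_h^\star,\;
\Bigl(1,\ \bigl(\sqrt{\bar p_h^{\,\theta}}+\sqrt{p_h}\bigr)w_h\Bigr)\Bigr\rangle,
\]
where the product with $w_h$ is coordinatewise.
The two square roots are unit vectors, so the second argument has squared norm at most $1+(H-1)^2=a_H$.
Cauchy--Schwarz gives $\|\fb^{\theta,\pi}\|_{\mathrm{log}}^2\le a_H\cL(\theta)\le a_Hs$.
By the definition of $\kappa$, it follows that $|J_\theta(\pi;\eta)-J(\pi;\eta)|\le R_s(\pi;\eta)$ for every $\eta$.
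(If the denominator in $\kappa$ vanishes, then either the numerator vanishes or $R_s=\infty$.)

Since $\theta^\star\in\cC(\beta)$, we have $\gap\le\widehat{\gap}_\beta$.
Thus, for all $\eta,\tilde\pi\in\Pi$,
\begin{align*}
\gap(\widehat\eta)-\eopt\le\widehat{\gap}_\beta(\eta)
&=\subopt^+_{\beta,\eta}(\tilde\pi)+\overline J_\beta(\tilde\pi;\eta)-\underline J_\beta(\eta;\eta)\\
&\le\subopt^+_{\beta,\eta}(\tilde\pi)+R_s(\tilde\pi;\eta)+R_s(\eta;\eta)
+\bigl[J(\tilde\pi;\eta)-J(\eta;\eta)\bigr].
\end{align*}
The bracket is at most $\gap(\eta)$, and the infimum over $\tilde\pi$ gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Theorem~\ref{thm:confidence} supplies the hypothesis of Theorem~\ref{thm:gap}.
Since $\inf_{\tilde\pi}\subopt^+_{\beta,\eta}(\tilde\pi)=0$, the infimum in \eqref{eq:gap} is at most $\sup_\pi R_s(\pi;\eta)$.
This gives the display, and $\eta=\eta_\star$ gives the last claim.
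\end{proof}

\subsection{The two forms of the coverage coefficient}
\label{app:forms}

The other expression of \citet{makkar2026} for the numerator of $\kappa$ is the square of the left side below.
Write $v_h=v_h^{\theta,\pi}(\cdot,m^{\theta,\eta})$.
Under $\PP_\star^{\pi;\eta}$, the terms of the residual containing $r_h^\theta$ and $T_h^\theta$ average over $A_h$ to $v_h(X_h)$.
The sum containing $T_h^\star$ is the conditional mean of $v_{h+1}(X_{h+1})$.
Therefore
\begin{align*}
\sum_h\EE_\star^{\pi;\eta}\,\fb_h^{\theta,\pi}(Y_h;m_h^{\star,\eta},m^{\theta,\eta})
&=\sum_h\EE_\star^{\pi;\eta}\bigl[v_h(X_h)-v_{h+1}(X_{h+1})-r_h^\star(Y_h,m_h^{\star,\eta})\bigr]\\
&=J_\theta(\pi;\eta)-J(\pi;\eta),
\end{align*}
because $v_H=0$ and $\EE_{X_0\sim\mu_0}v_0(X_0)=J_\theta(\pi;\eta)$.
The two definitions of $\kappa$ thus coincide.

\end{document}
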